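# When Is the Last Layer Exactly Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Last-layer approximations are a cheap way to attach epistemic uncertainty to a trained neural network. They are usually judged against the fully linearized network, which is itself an approximation. We compare them with the exact posterior of the nonlinear network, at finite width and with feature learning. Draw one network from the posterior, center the outputs of its last hidden neurons, and compute the usual Gaussian process variance. For one hidden layer of $m$ bounded neurons and $n=o(m^2/\log m)$ observations, we prove that this number is asymptotically the exact posterior variance, and that the posterior prediction is asymptotically Gaussian. This holds for regression and binary classification, with arbitrary inputs, labels and i.i.d. priors, at any test point where the neurons do not nearly agree. The range of $n$ is sharp up to the logarithm. At any fixed depth, with $n=O(m)$, the same conclusion holds when the earlier layers are much wider than the last, and it can fail otherwise. The full linearization can be wrong by an unbounded factor that no rescaling removes.

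## 1 Introduction

Many methods for uncertainty quantification (UQ) in deep neural networks (DNNs) replace the trained network by a Bayesian generalized linear model (GLM). Linearizing in the last layer gives a Gaussian process (GP) with the conjugate kernel (CK). Linearizing in all parameters gives the neural tangent kernel (NTK), at much greater cost.

Wilson et al. (2026) asked whether the last layer is sufficient, and found that the two GLMs perform alike in a large empirical study. Their theory compares the two marginal likelihoods at random initialization, with labels independent of the inputs. They leave trained networks on realistic data as future work.

A comparison between two GLMs cannot show that either is correct. We therefore measure both against the posterior variance of the nonlinear network. One might expect the last layer to miss most of this variance once the features are learned. It does not, because the neurons of a layer are exchangeable. A single trained network contains $m$ examples of what a neuron could have been, and reweighting them simulates redrawing them.

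> **The last layer of one posterior sample determines the exact posterior variance, including the part due to uncertainty in the learned features.**

**Contributions**

1. For one hidden layer, we prove a non-asymptotic form of this statement, with a Berry–Esseen bound. It holds uniformly over datasets and priors, for up to a constant times $m^2/\log m$ observations.
2. We extend it to fully connected networks of any fixed depth. For $n=O(m)$, earlier layers of width $M\ge Cm$ contribute $O(1/M)$ to a variance of order $1/m$.
3. We show that enlarging the linearization only moves the variance further above the exact one.
4. We prove converses. The approximation can fail at $n\asymp m^2$, and at $n\asymp m^2\log m$ no function of the last layer can estimate the variance.

## 2 Background

### 2.1 Bayesian UQ

**Last-Layer Approximation.** Last-layer GLMs were developed by Snoek et al. (2015) and Kristiadi et al. (2020), and the full linearization by Immer et al. (2021). Recent analyses take the full linearization as the target. Calvo-Ordoñez et al. (2026) enlarge the last-layer variance toward that of the NTK, and Raha et al. (2026) study the choice of sub-network.

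**Exact Posteriors.** With fixed data and standard scaling, the posterior of a wide network converges to a GP posterior whose kernel is the prior CK (Neal, 1996; Hron et al., 2020). No features are learned in that limit. Seroussi et al. (2023) and Lauditi et al. (2025) derive data-adapted kernels by the methods of statistical physics.

The closest rigorous work treats mean-field particle systems whose energy is $m$ times a *fixed* functional of the empirical measure. Their Gaussian fluctuations are classical (Bolthausen, 1986; Ben Arous & Brunaud, 1990), and in that special case the limiting form of our Theorem 1 follows from this theory. In the same regime, Sharrock et al. (2026) use the centered covariance of a single sample to correct the finite-width bias. Here the number of observations and the strength of the interaction both grow with $m$, and no limiting model is assumed.

**Techniques.** We duplicate the system, as in the correlation inequalities of Lebowitz (1974) and Percus (1975). This produces an Ising model with a negative semidefinite interaction. Mikulincer & Sohn (2025) approximate the covariance of such models at rank one, under arbitrary fields. We need arbitrary rank, but only zero field. Our covering argument uses the perceptron bound of Novikoff (1962), in the manner of Zhang (2002).

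### 2.2 DNNs

We write a network in terms of its last hidden layer, with mean-field scaling:
$$f_\theta(x)=\frac1m\sum_{j=1}^m\phi(\theta_j;x),\qquad |\phi|\le1 .$$
The basic example is $\phi=a\,\sigma(w\cdot x)$, but $\phi$ may be any measurable unit, such as a neuron on top of a frozen backbone.

We define the **centered last-layer kernel** as
$$\hat k(x,x')=\frac1{m^2}\sum_{j=1}^m\big(\phi(\theta_j;x)-f_\theta(x)\big)\big(\phi(\theta_j;x')-f_\theta(x')\big).$$
It is the kernel of the last-layer GLM with weights $a_j(1+g_j)$, where $g$ is standard Gaussian conditioned on $\sum_jg_j=0$. If $a_j=\pm1$, it is the CK minus the rank-one term $f_\theta(x)f_\theta(x')/m$.

### 2.3 Bayesian Models

Fix training inputs $X=(x_1,\dots,x_n)$, a test input $x=x_0$, and negative log-likelihoods $\ell_1,\dots,\ell_n$, which contain the labels. The posterior is the prior reweighted by $e^{-\mathcal L}$, where $\mathcal L=\sum_i\ell_i(f_\theta(x_i))$. Unless stated otherwise, $\mathbb E$ and $\mathrm{Var}$ refer to the posterior.

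Let $H_\theta=\mathrm{diag}\big(\ell_i''(f_\theta(x_i))\big)$. We compare
$$v_B=\mathrm{Var}\,f_\theta(x)\qquad\text{with}\qquad \hat v=\hat k(x,x)-\hat k(x,X)\big(\hat k(X,X)+H_\theta^{-1}\big)^{-1}\hat k(X,x).\tag{1}$$
The first is the exact Bayesian variance. The second is computed from a single posterior draw $\theta$.

**Definition 1 (Sufficiency).** Along a sequence of models with $m\to\infty$, the last layer is *sufficient* at $x$ if $\hat v/v_B\to1$ in probability and $(f_\theta(x)-\mathbb Ef_\theta(x))/\sqrt{v_B}$ converges in law to $\mathcal N(0,1)$.

## 3 Theory

The letters $C,c$ denote positive absolute constants. We write $d_{\mathcal N}(Z)$ for the Kolmogorov distance between the law of $Z$ and $\mathcal N(0,1)$.

**Assumption 1.**

(a) Under the prior, $\theta_1,\dots,\theta_m$ are i.i.d.

(b) Each $\ell_i$ is $C^4$ on $[-1,1]$, with $0<\ell_i''\le1/\tau$, $|\ell_i'''|\le\kappa\ell_i''$ and $|\ell_i''''|\le\kappa^2\ell_i''$.

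(c) For a small absolute constant $c_0$, we have $\varepsilon^2\log(2m)\le c_0$ and $\delta\le c_0$, where
$$\varepsilon^2=\frac{n}{\tau m^2}+\frac1m,\qquad \Lambda=\log(2mn),\qquad \delta=\varepsilon+\kappa^2\varepsilon^2\Lambda+\kappa\sqrt{\Lambda/m}.$$

Gaussian regression with noise variance $\tau$ has $\kappa=0$. Logistic classification with logits $\alpha f_\theta$ has $\tau=4/\alpha^2$ and $\kappa=\alpha$. For fixed $\tau$ and $\kappa$, if $n=o(m^2/\log m)$ then (c) eventually holds and $\delta\to0$. The labels need not come from the model. Once $n\gtrsim m$, they can change the law of each neuron by order one or more, so features are learned.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) We have $v_B\le C/m$ and*
$$\mathbb E|\hat v-v_B|\le C\Big(\delta\,v_B+\frac{\sqrt{v_B}}m+m^{-6}\Big).$$

*(b) If $\kappa=0$, then $|\mathbb E\hat v-v_B|\le C\varepsilon^2v_B$.*

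*(c) If $v_B>0$ and $\theta,\theta'$ are independent posterior draws, then*
$$d_{\mathcal N}\Big(\frac{f_\theta(x)-f_{\theta'}(x)}{\sqrt{2v_B}}\Big)\le C\Big(\delta+\frac1{m\sqrt{v_B}}\Big).$$

Let $\hat s^2=m\hat k(x,x)$ be the empirical variance of the neuron outputs at $x$.

**Corollary 1.** *Along any sequence satisfying Assumption 1 with $\delta\to0$, the last layer is sufficient at $x$ if $m^2v_B\to\infty$. This condition holds whenever $\mathbb E\hat s^2$ is bounded away from zero.*

The proofs are in Appendices A–C. Wilson et al. (2026) suggest that the last layer works because the uncertainty lies in how the features are used. Theorem 1 gives a different explanation. It applies even when every $a_j$ is fixed at $1$, in which case all the uncertainty lies in the features.

### 3.1 Deep Networks

Now let every layer of a network with $L$ hidden layers be Bayesian:
$$z_0(x)=x,\qquad z_l(x)=\frac{\sigma(W_lz_{l-1}(x))}{\sqrt{M_l}}\quad(1\le l<L),\qquad f_\theta(x)=\frac1m\sum_{j=1}^ma_j\,\sigma\big(w_j\cdot z_{L-1}(x)\big).$$
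The quantity $\hat v$ is still computed from the $m$ summands of $f_\theta$.

**Assumption 2.** Parts (b) and (c) of Assumption 1 hold. Under the prior all weights are independent, the entries of $W_l$ and $w_j$ are $\mathcal N(0,1)$, and the $a_j$ have a common law on $[-1,1]$. The widths satisfy $M_l\ge M$, and $|x_i|\le1$ for $0\le i\le n$. The activation is $C^4$ with bounded derivatives, and $|\sigma|\le1$. The first four derivatives of each $\ell_i$ are bounded by $G$ on $[-1,1]$. We set $\lambda=1+nG/m$.

**Theorem 2.** *There is a constant $C_L$, depending only on $L$ and $\sigma$, such that under Assumption 2 and for $M\ge C_L\lambda^4m$,*
$$\mathrm{Var}\,\mathbb E\big[f_\theta(x)\mid W_1,\dots,W_{L-1}\big]\le\frac{C_L\lambda^4}M,\qquad \mathbb E|\hat v-v_B|\le\frac{C_L}m\Big(\delta+\lambda^2\sqrt{\frac mM}\Big).$$
*In particular, fix $L,\sigma,\tau,\kappa,G$, and let $n=O(m)$ and $M/m\to\infty$. Then the last layer is sufficient at $x$ whenever $\mathbb E\hat s^2$ is bounded away from zero.*

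The ratio $M/m$ may grow arbitrarily slowly, and the inputs need not be separated. The proof is in Appendix D.

### 3.2 The Full Linearization

For neurons of the form $a_j\sigma(\cdot)$ with $|a_j|\le1$, define $v_{\rm CK}$ and $v_{\rm NTK}$ by (1). Their kernels are the inner products of the gradients of $f_\theta$ in $a$ and in all weights, respectively.

**Proposition 1.** *We always have $\hat v\le v_{\rm CK}\le v_{\rm NTK}$.*

*Moreover, take $L=1$, $\sigma=\sin$, $a_j=\pm1$ and standard Gaussian $w_j$. Suppose that the training inputs are orthogonal to a unit vector $e$. Then for all labels, $\mathbb Ev_{\rm NTK}/v_B$ is less than $5$ at $x=e$, and at least $t^2$ at $x=te$ for every $t>0$.*

So wherever the last layer is sufficient, it does not underestimate the Bayesian uncertainty, and the extra variance of the NTK is error. The example shows that tuning a global scale cannot remove this error.

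### 3.3 Limits of Sufficiency

**Theorem 3.** *Consider Gaussian regression, and let $\gamma=n/(\tau m^2)$. For $m\ge2$ and $n\ge m$ a power of two, there are a one-hidden-layer architecture, a dataset, a test point and a finite family of i.i.d. priors for which (a) and (b) hold.*

*(a) For one of the priors and every $\gamma>0$,*
$$\mathbb E\hat v\le\Big(1-\frac{\gamma}{1+2\gamma}\Big)v_B .$$

*(b) Let $\gamma\ge8\log m$. Take any estimator that is a function of the data and the neuron outputs $\big(\phi(\theta_j;x_i)\big)_{j\le m,\,0\le i\le n}$. For one of the priors, it misses $v_B$ by a factor of at least $m/4$ with probability at least $\frac12-2m^{-3}$.*

*(c) There is a network as in Section 3.1, with $L=2$ and $M_1=M$, for which $v_B\le1/m+1/M$ and $v_B-\mathbb E\hat v\ge c/M$ in the limit $\tau\to\infty$.*

Part (a) shows that the rate $n/(\tau m^2)$ in Theorem 1(b) is attained. Part (b) shows that slightly beyond $n\asymp\tau m^2$, the last layer need not contain the answer at all. Part (c) shows that the condition $M/m\to\infty$ cannot be dropped from Theorem 2. Proposition 1 and Theorem 3 are proved in Appendix E.

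## 4 Practical Consideration

By the Woodbury identity, $\hat v$ costs the same as an ordinary last-layer GLM, and it has no prior scale to tune.

**Algorithm 1.** *Input:* one posterior draw $\theta$.

1. Form $\Xi\in\mathbb R^{n\times m}$ with columns $H_\theta^{1/2}\big(\phi(\theta_j;X)-f_\theta(X)\big)/m$.
2. For a test point $x$, set $u_j=\big(\phi(\theta_j;x)-f_\theta(x)\big)/m$.
3. Return $\hat v=u^T(I+\Xi^T\Xi)^{-1}u$.

Suppose that the last layer is sufficient. By Slutsky's lemma, the interval $f_\theta(x)\pm t\sqrt{\hat v}$ contains the exact posterior mean with probability tending to $\mathbb P(|\mathcal N(0,1)|\le t)$. The interval $f_\theta(x)\pm t\sqrt{2\hat v}$ contains the prediction of an independent posterior draw with the same limiting probability.

## 5 Conclusion

For one hidden layer, the centered last layer of a single posterior draw recovers the exact Bayesian uncertainty until the sample size reaches the square of the width, up to a logarithm. For deep networks with $n=O(m)$, it does so when the last hidden layer is much narrower than the others. In both cases, linearizing more parameters brings no gain in accuracy.

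**Limitations & Future Work.** Training here means posterior sampling, and we do not treat networks obtained by noiseless optimization. The neurons are bounded, so ReLU units and Gaussian output weights require truncation. We do not determine whether the logarithm in Assumption 1 is necessary. In Theorem 2 the earlier layers are wide enough that they adapt only weakly. Finding a single-sample estimator for deep networks of equal widths remains open. We report no experiments.

## Appendix A. Signs Under a Gaussian Weight

We first describe the strategy. Take two independent posterior draws, pair their neurons, and forget which member of each pair belongs to which draw. What has been forgotten is a vector of $m$ signs, and in its conditional law the term linear in the residuals cancels. This appendix shows that such signs behave like Gaussians. Appendix B transfers this to the posterior, and Appendix C passes from two draws to one. Appendix D adds the earlier layers.

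For $\Xi\in\mathbb R^{n\times m}$ with columns $\xi_j$, define
$$q(u)=u^T(I+\Xi^T\Xi)^{-1}u=\min_b\big\{|u-\Xi^Tb|^2+|b|^2\big\}.$$
The objective is quadratic in $b$, with Hessian at least $2I$. Hence for every $b$, with $z=u-\Xi^Tb$,
$$|z|^2+|b|^2-|\Xi z-b|^2\le q(u)\le|z|^2+|b|^2,\tag{2}$$
and the minimizer satisfies $\Xi z=b$. We also have
$$\frac{|u|^2}{1+\sum_j|\xi_j|^2}\le q(u)\le|u|^2.\tag{3}$$

**Proposition 2.** *Suppose that $|\xi_j|\le\varepsilon$ for all $j$, where $1/m\le\varepsilon^2\le c/\log(2m)$. Let $s\in\{\pm1\}^m$ have law $\nu(s)\propto e^{-|\Xi s|^2/2}$. For $u\ne0$ and $q=q(u)$,*
$$\mathbb E_\nu e^{u\cdot s}\le2e^{200q},\qquad \big|\mathbb E_\nu(u\cdot s)^2-q\big|\le C\varepsilon^2q,\qquad d_{\mathcal N}\Big(\frac{u\cdot s}{\sqrt q}\Big)\le C\Big(\varepsilon^2+\frac{\|u\|_\infty}{\sqrt q}\Big).$$

### A.1 A Log-Concave Envelope for the Cosine

Let $U$ be the even function with $U(0)=U'(0)=0$ and $U''(t)=\tan^2\min(|t|,\pi/4)$. Thus $0\le U''\le\min(1,2t^2)$. Put $\omega(t)=e^{-t^2/2-U(t)}$.

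The function $\omega$ is even, log-concave and $C^2$, with bounded derivatives. It equals $\cos$ on $[-\pi/4,\pi/4]$, is at least $\cos$ on $[-\pi/2,\pi/2]$, and is at least $e^{-t^2}$ everywhere. With $\eta=1/20$, it follows that
$$\omega(t)\ge\max(|\cos t|,\eta)\qquad\text{for }|t|\le\pi/2+\eta.\tag{4}$$

Call $F:\mathbb R\to\mathbb C$ *dominated* if on each interval of length $2\eta$, $|F|$ is at most some translate of $\omega$. The following functions are dominated:

- translates of $\omega$, and functions bounded by $1/2$;
- translates of $\cos$, by (4) and periodicity;
- $t\mapsto e^{-200r^2}\cos(t+ir)$ for real $r$, by (4), the identity $|\cos(t+ir)|^2=\cos^2t+\sinh^2r$, and the bound $1+400\sinh^2r\le e^{400r^2}$.

Let $g\sim\mathcal N(0,I_n)$ and $\Psi(u)=\mathbb E_g\prod_j\omega(u_j+g\cdot\xi_j)$.

**Lemma 1.** *If $A\subset\mathbb R^n$ is convex and at distance at least $R$ from the origin, then for every $u$,*
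$$\mathbb E_g\Big[1_A(g)\prod_j\omega(u_j+g\cdot\xi_j)\Big]\le e^{-R^2/2}\Psi(0).$$

*Proof.* The Prékopa–Leindler inequality (Prékopa, 1973) states that if nonnegative functions satisfy $F_0(\frac{g+g'}2)\ge\sqrt{F_1(g)F_2(g')}$, then $\int F_0\ge(\int F_1\int F_2)^{1/2}$. Take
$$F_1(g)=1_A(g)e^{-|g|^2/2}\prod_j\omega(u_j+g\cdot\xi_j),\qquad F_2(g)=F_1(-g),\qquad F_0(g)=e^{-R^2/2-|g|^2/2}\prod_j\omega(g\cdot\xi_j).$$
If $g\in A$ and $-g'\in A$, then $(g-g')/2\in A$, so $|g-g'|\ge2R$. The hypothesis now follows from the parallelogram law and the evenness and log-concavity of $\omega$. Finally, $\int F_1=\int F_2$. ∎

**Lemma 2.** *Let $\mathcal C=\{g:\max_j|g\cdot\xi_j|\le\eta\}$. Under the hypotheses of Proposition 2, for dominated $F_1,\dots,F_m$,*
$$\mathbb E_g\Big[1_{\mathcal C}\prod_j|F_j(g\cdot\xi_j)|\Big]\le\Psi(0),\qquad \mathbb E_g\Big[1_{\mathcal C^c}\prod_j|F_j(g\cdot\xi_j)|\Big]\le m^{-10}\Psi(0).$$

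*Proof.* The first bound is Lemma 1 with $R=0$.

For the second, fix $g\notin\mathcal C$ and start from $y=0$. While some $j$ has $|(g-y)\cdot\xi_j|>\eta$, add $\pm(\eta/\varepsilon^2)\xi_j$ to $y$, with the sign of $(g-y)\cdot\xi_j$. Each step lowers $|g-y|^2$ by at least $\eta^2/\varepsilon^2$. So the procedure stops after some number $T\ge1$ of steps, and $g$ lies in
$$A_{y,T}=\big\{g:\ \max_j|(g-y)\cdot\xi_j|\le\eta,\quad |g|^2-|g-y|^2\ge T\eta^2/\varepsilon^2\big\}.$$

The second constraint is affine in $g$. Thus $A_{y,T}$ is convex, and its squared distance from the origin is at least $T\eta^2/\varepsilon^2$. On this set each $g\cdot\xi_j$ ranges over an interval of length $2\eta$, so each $|F_j|$ is at most a translate of $\omega$, and Lemma 1 applies.

At most $(2m)^T$ points $y$ can be reached in $T$ steps. The total is therefore at most $\Psi(0)\sum_{T\ge1}\big(2me^{-\eta^2/(2\varepsilon^2)}\big)^T$. This is at most $m^{-10}\Psi(0)$ when $\varepsilon^2\log(2m)\le\eta^2/24$. ∎

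### A.2 Proof of Proposition 2

Let $b$ be the minimizer in $q(u)$, and let $z=u-\Xi^Tb$. Then $q=|z|^2+|b|^2$ and $\|z\|_\infty\le\|u\|_\infty+\varepsilon\sqrt q$. Write $\mathbb E_0$ for the average over uniform signs, and set
$$Z(u)=\mathbb E_0\,e^{iu\cdot s-|\Xi s|^2/2}=\mathbb E_g\prod_j\cos(u_j+g\cdot\xi_j).$$

**Comparison with the envelope.** Let $R=Z-\Psi$. If $\|u\|_\infty\le1/2$, the two integrands agree on $\mathcal C$, together with their $u$-derivatives. Differentiating twice replaces at most two factors by bounded functions. Lemma 2 therefore gives $|R|,|\partial_j\partial_kR|\le Cm^{-10}\Psi(0)$. Since $R$ is even, (3) yields
$$|R(0)|\le Cm^{-10}\Psi(0),\qquad |R(u)-R(0)|\le Cm^{-10}\|u\|_1^2\,\Psi(0)\le Cm^{-8}q\,\Psi(0).\tag{5}$$

**Exponential moments.** Since $u\cdot s=z\cdot s+b\cdot\Xi s$, for every $u$ we have
$$\mathbb E_0\,e^{u\cdot s-|\Xi s|^2/2}=e^{|b|^2/2}\,\mathbb E_g\Big[e^{-ig\cdot b}\prod_j\cos(g\cdot\xi_j-iz_j)\Big].$$
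By Lemma 2, this is at most $e^{200q}(1+m^{-10})\Psi(0)$. Dividing by $Z(0)$ and using (5) proves the first claim.

**The envelope is nearly Gaussian.** Let $\mu$ be the law of $g$ reweighted by $\prod_j\omega(X_j)$, where $X_j=g\cdot\xi_j$. It is symmetric. Lemma 1 applied to half-spaces gives $\mu(|X_j|\ge t)\le2e^{-t^2/(2\varepsilon^2)}$, so $\mathbb E_\mu X_j^2\le4\varepsilon^2$.

Substitute $g-b$ for $g$ in $\Psi(u)$. The cross terms cancel because $\Xi z=b$, leaving
$$\frac{\Psi(u)}{\Psi(0)}=e^{-q/2}\,\mathbb E_\mu\exp\Big(-\sum_j\big[U(X_j+z_j)-U(X_j)\big]\Big).$$
As a function of $z$, the last expectation is even, and it is a marginal of a log-concave function. It is therefore log-concave (Prékopa, 1973), and at most its value $1$ at the origin. For a lower bound, symmetry gives
$$\mathbb E_\mu\big[U(X_j+z_j)-U(X_j)\big]=\frac12\int_{-|z_j|}^{|z_j|}(|z_j|-|t|)\,\mathbb E_\mu U''(X_j+t)\,dt\le4\varepsilon^2z_j^2+\frac{z_j^4}6 .$$
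By Jensen's inequality,
$$0\le e^{-q/2}-\frac{\Psi(u)}{\Psi(0)}\le Ce^{-q/2}q\,\big(\varepsilon^2+\varepsilon^2q+\|u\|_\infty^2\big).$$

**Conclusion.** Let $\|u\|_\infty\le1/2$. The last display gives $0\le1-\Psi(u)/\Psi(0)\le Cq$. Also,
$$\frac{Z(u)}{Z(0)}-\frac{\Psi(u)}{\Psi(0)}=\frac{R(u)-R(0)+R(0)\big(1-\Psi(u)/\Psi(0)\big)}{Z(0)}.$$
With (5), we obtain
$$\big|\mathbb E_\nu e^{iu\cdot s}-e^{-q/2}\big|\le Ce^{-q/2}q\,\big(\varepsilon^2+\varepsilon^2q+\|u\|_\infty^2\big)+Cm^{-8}q.\tag{6}$$
Replacing $u$ by $tu$ and letting $t\to0$ proves the second claim.

For the third, normalize $q=1$. We may assume $\|u\|_\infty\le1$. Esseen's inequality (Feller, 1971, §XVI.3) bounds $d_{\mathcal N}(u\cdot s)$ by
$$\frac1\pi\int_{-T}^T\big|\mathbb E_\nu e^{itu\cdot s}-e^{-t^2/2}\big|\frac{dt}{|t|}+\frac CT .$$
Take $T=1/(2\|u\|_\infty)$, which is at most $\sqrt m/2$ by (3), and apply (6). ∎

## Appendix B. Swapping Neurons

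Let $\theta,\theta'$ be independent posterior draws, and let $s$ be an independent vector of uniform signs. Set $(\theta_j^+,\theta_j^-)=(\theta_j,\theta_j')$ if $s_j=1$, and $(\theta_j',\theta_j)$ otherwise. We condition on $\mathcal P=(\theta^+,\theta^-)$.

The midpoints $\bar f_i=(f_\theta(x_i)+f_{\theta'}(x_i))/2$ are determined by $\mathcal P$, while
$$D_i=\frac{f_\theta(x_i)-f_{\theta'}(x_i)}2=\sum_js_j\,\frac{\phi(\theta_j^+;x_i)-\phi(\theta_j^-;x_i)}{2m}.$$
The prior of $(\theta,\theta')$ is invariant under each swap. Hence, given $\mathcal P$, the law of $s$ is $\tilde\nu\propto e^{-\tilde Q}$, where
$$\tilde Q=\sum_i\big[\ell_i(\bar f_i+D_i)+\ell_i(\bar f_i-D_i)-2\ell_i(\bar f_i)\big].$$
The quadratic part of $\tilde Q$ is $Q=\sum_i\ell_i''(\bar f_i)D_i^2=|\Xi s|^2/2$, where
$$\xi_j=\bar H^{1/2}\,\frac{\phi(\theta_j^+;X)-\phi(\theta_j^-;X)}{\sqrt2\,m},\qquad \bar H=\mathrm{diag}\big(\ell_i''(\bar f_i)\big).\tag{7}$$
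Since $|\xi_j|\le\sqrt2\varepsilon$, Proposition 2 applies to $\nu\propto e^{-Q}$. Put $Y=\max_iD_i^2$ and $\delta_0=\varepsilon^2(1+\kappa^2\Lambda)\le\delta$.

**Lemma 3.** *For every $\mathcal P$ and $u\neq0$, with $q=q(u)$, the following hold under $\tilde\nu$:*
$$\big|\mathbb E(u\cdot s)^2-q\big|\le C\delta_0q,\qquad \mathbb E(u\cdot s)^4\le Cq^2,$$
$$d_{\mathcal N}\Big(\frac{u\cdot s}{\sqrt q}\Big)\le C\Big(\delta_0+\frac{\|u\|_\infty}{\sqrt q}\Big),\qquad \tilde\nu(Y>C\Lambda/m)\le Cm^{-10}.$$

*Proof.* The coefficients of $D_i$ are at most $1/m$ in modulus. Proposition 2 and (3) give
$$\nu(Y>t)\le4ne^{-mt/800}.\tag{8}$$
So all four claims hold under $\nu$, and also $\mathbb E_\nu(u\cdot s)^8\le Cq^4$. If $\kappa=0$, then $\tilde\nu=\nu$ and we are done.

Let $\kappa>0$. Both $Q$ and $\tilde Q$ lie between $0$ and $\sum_iD_i^2/\tau$, and $\mathbb E_0\sum_iD_i^2/\tau\le m\varepsilon^2$. By Jensen's inequality, both $\mathbb E_0e^{-Q}$ and $\mathbb E_0e^{-\tilde Q}$ are at least $e^{-m\varepsilon^2}$. In particular,
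$$\mathbb E_\nu\,e^{Q-m\varepsilon^2}\le1.\tag{9}$$
Let $\mathcal G=\{\kappa^2Y\le1/8\}$. Hoeffding's inequality for uniform signs gives
$$\nu(\mathcal G^c),\ \tilde\nu(\mathcal G^c)\le2n\exp\big(m\varepsilon^2-m/(16\kappa^2)\big)\le m^{-20},$$
because $\kappa^2\varepsilon^2\le c_0$ and $m/\kappa^2\ge\Lambda/c_0^2$.

The function $\log\ell_i''$ is $\kappa$-Lipschitz. On $\mathcal G$, Taylor's formula therefore gives
$$|\tilde Q-Q|\le\kappa^2YQ\le\kappa^2m\varepsilon^2Y+\tfrac18(Q-m\varepsilon^2)_+ .$$
Since $\kappa^2\varepsilon^2\Lambda\le c_0$, the Cauchy–Schwarz inequality with (8) and (9) yields $\mathbb E_\nu[e^{4|\tilde Q-Q|}1_{\mathcal G}]\le C$. The same two bounds give $\|Y\|_{L^8(\nu)}\le C\Lambda/m$ and $\|Q\|_{L^8(\nu)}\le Cm\varepsilon^2$. Using $|e^t-1|\le|t|e^{|t|}$ and Hölder's inequality,
$$\big\|e^{Q-\tilde Q}1_{\mathcal G}-1\big\|_{L^2(\nu)}\le C\kappa^2\varepsilon^2\Lambda+m^{-10}\le C\delta_0 .$$

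Thus the density of $\tilde\nu(\cdot\mid\mathcal G)$ with respect to $\nu$ is within $C\delta_0$ of $1$ in $L^2(\nu)$. Cauchy–Schwarz transfers the four claims to this conditional law. Finally, $(u\cdot s)^2\le Cm^2q$ by (3), so the contribution of $\mathcal G^c$ is absorbed in the stated errors. ∎

Let $\rho$ be the posterior law of a single neuron.

**Lemma 4.** *For bounded functions $\psi_j$ and $h$, and any input $x'$,*
$$\mathrm{Var}\sum_j\psi_j(\theta_j)\le C\sum_j\mathbb E_\rho\psi_j^2,\qquad \mathrm{Var}\sum_jh(\theta_j,\theta_j')\le Cm\,\mathbb E_{\rho\otimes\rho}h^2,\qquad \mathbb E\big(f_\theta(x')-\mathbb Ef_\theta(x')\big)^4\le\frac C{m^2}.$$
*Moreover, $\max_{1\le i\le n}|f_\theta(x_i)-\mathbb Ef_\theta(x_i)|\le C\sqrt{\Lambda/m}$ outside an event of probability $Cm^{-9}$.*

*Proof.* The first variance equals $\mathbb E(u\cdot s)^2$ with $u_j=(\psi_j(\theta_j^+)-\psi_j(\theta_j^-))/\sqrt2$. By Lemma 3 and (3), it is at most $C\mathbb E|u|^2$. The fourth moment is bounded in the same way, after Jensen's inequality.

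For $h$, use the law of total variance given $\theta'$. The first bound applies both to the conditional variance and to the conditional mean.

The maximum is at most $2\mathbb E[\sqrt Y\mid\theta]\le C\sqrt{\Lambda/m}+2\mathbb P(Y>C\Lambda/m\mid\theta)$. By Lemma 3 and Markov's inequality, this conditional probability exceeds $1/m$ with probability at most $Cm^{-9}$. ∎

## Appendix C. Proof of Theorem 1

### C.1 A Deterministic Equivalent

Let $H_*=\mathrm{diag}\big(\ell_i''(\mathbb Ef_\theta(x_i))\big)$. Define the functions $\psi=\phi(\cdot\,;x)/m$ and $\zeta=H_*^{1/2}\phi(\cdot\,;X)/m$ of one neuron, so that $|\zeta|\le\varepsilon$. Set
$$v_*=\min_b\big\{m\,\mathrm{Var}_\rho(\psi-b\cdot\zeta)+|b|^2\big\}.$$
Let $b$ be the minimizer, and let $r$ be $\psi-b\cdot\zeta$ minus its $\rho$-mean. Then
$$v_*=m\mathbb E_\rho r^2+|b|^2,\qquad b=m\mathbb E_\rho[r\zeta],\qquad \|r\|_\infty\le2\big(1/m+\varepsilon\sqrt{v_*}\big).$$

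Write $\psi_j=\psi(\theta_j)$, $\psi_j'=\psi(\theta_j')$ and $\bar\psi=\frac1m\sum_j\psi_j$, and likewise for $\zeta$ and $r$. Let $q_1$ and $q_2$ be the values of $q(u)$ for the respective choices
$$(u_j,\xi_j)=(\psi_j-\bar\psi,\ \zeta_j-\bar\zeta)\qquad\text{and}\qquad(u_j,\xi_j)=\tfrac1{\sqrt2}(\psi_j-\psi_j',\ \zeta_j-\zeta_j').$$

**Lemma 5.** *For $k=1,2$,*
$$|\mathbb Eq_k-v_*|\le C\varepsilon^2v_*,\qquad \mathbb E|q_k-v_*|\le C\big(\varepsilon v_*+\sqrt{v_*}/m\big).$$

*Proof.* We apply (2) with the deterministic vector $b$.

For $k=2$, we have $z_j=(r_j-r_j')/\sqrt2$. Then $|z|^2+|b|^2$ has mean $v_*$, and by Lemma 4 its variance is at most $Cm\mathbb E_\rho r^4\le C\|r\|_\infty^2v_*$. The vector $\Xi z=\frac12\sum_j(r_j-r_j')(\zeta_j-\zeta_j')$ has mean $b$. Applying Lemma 4 to each coordinate and summing gives
$$\mathbb E|\Xi z-b|^2\le Cm\varepsilon^2\mathbb E_\rho r^2\le C\varepsilon^2v_* .$$
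Both claims now follow from (2).

For $k=1$, we have $z_j=r_j-\bar r$, so
$$|z|^2=\sum_jr_j^2-m\bar r^2,\qquad \Xi z=\sum_jr_j\zeta_j-m\bar r\bar\zeta .$$
The two sums have the same means and variance bounds as before. Lemma 4 gives $\mathbb E(m\bar r)^2\le Cv_*$. Hence $\mathbb E\,m\bar r^2\le Cv_*/m\le C\varepsilon^2v_*$ and $\mathbb E|m\bar r\bar\zeta|^2\le C\varepsilon^2v_*$, and (2) again gives both claims. ∎

### C.2 Completion of the Proof

Let $u_j=(\psi(\theta_j^+)-\psi(\theta_j^-))/\sqrt2$, and let $q=q(u)$ for the matrix (7). Then $u\cdot s=(f_\theta(x)-f_{\theta'}(x))/\sqrt2$, so Lemma 3 gives
$$|v_B-\mathbb Eq|\le C\delta_0\,\mathbb Eq.\tag{10}$$

Changing the sign of a pair $(u_j,\xi_j)$ does not change $q(u)$. Hence $q$ is $q_2$ with $\bar H$ in place of $H_*$. Likewise, by Algorithm 1, $\hat v$ is $q_1$ with $H_\theta$ in place of $H_*$. If $\kappa=0$, the three matrices coincide, and (b) follows from (10) and Lemma 5.

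In general, outside an event of probability $Cm^{-9}$, Lemma 4 places $H_\theta$ and $\bar H$ between $e^{-C\delta}H_*$ and $e^{C\delta}H_*$. Then $\hat v$ and $q$ are within a factor $e^{C\delta}$ of $q_1$ and $q_2$, respectively. All four quantities are always at most $2/m$, so
$$\mathbb E|\hat v-q_1|+\mathbb E|q-q_2|\le C\delta v_*+Cm^{-10}.$$
With (10) and Lemma 5, this gives $|v_B-v_*|\le C\delta v_*+Cm^{-10}$, and hence $v_*\le2v_B+Cm^{-10}$. Another use of Lemma 5 gives
$$\mathbb E|\hat v-v_B|+\mathbb E|q-v_B|\le C\big(\delta v_B+\sqrt{v_B}/m+m^{-6}\big).\tag{11}$$
The bound $v_B\le C/m$ is contained in Lemma 4. This proves (a).

For (c), we may assume that $\delta_1=\delta+1/(m\sqrt{v_B})\le1$. Then (11) gives $\mathbb E|q/v_B-1|\le C\delta_1$. Conditionally on $\mathcal P$,
$$d_{\mathcal N}\big(u\cdot s/\sqrt{v_B}\big)\le C\delta_1+C|q/v_B-1|.$$
This follows from Lemma 3 and $\|u\|_\infty\le\sqrt2/m$ when $|q/v_B-1|\le1/2$, and it is trivial otherwise. Averaging over $\mathcal P$ proves (c). ∎

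### C.3 Proof of Corollary 1

Part (a) gives $\hat v/v_B\to1$ in $L^1$. The standardized predictions have mean $0$ and variance $1$, so they are tight, and each limit point $Z$ has mean $0$. By (c), $Z-Z'\sim\mathcal N(0,2)$ for an independent copy $Z'$. Cramér's theorem states that independent summands of a normal variable are normal (Feller, 1971, §XV.8). Hence $Z\sim\mathcal N(0,1)$.

In Algorithm 1, $|u|^2=\hat s^2/m$ and $\sum_j|\xi_j|^2\le n/(\tau m)$. So (3) gives
$$\hat v\ge\frac{\hat s^2}{m^2\varepsilon^2}.\tag{12}$$
Since $\mathbb E\hat v\le C(v_B+m^{-2})$ by (a), the last assertion follows. ∎

## Appendix D. Proof of Theorem 2

Constants in this appendix may depend on $L$ and $\sigma$. Let $K_l$ be the Gram matrix of $z_l(x_0),\dots,z_l(x_n)$. It lies in the compact convex set $\mathcal K$ of positive semidefinite matrices with diagonal entries at most $1$. Under the prior and given $K_{l-1}$, it is the average of $M_l$ independent matrices $\sigma(h)\sigma(h)^T$ with $h\sim\mathcal N(0,K_{l-1})$.

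To obtain bounds free of $n$, we use a weighted norm. For a tuple $I$ of indices in $\{0,\dots,n\}$, let $\mu(I)=n^{-d}$, where $d$ is the number of distinct nonzero indices in $I$. Then $\mu(I)\mu(J)\le\mu(I,J)$ and $\sum_i\mu(I,i)\le(|I|+2)\mu(I)$. Put $\|\Delta\|^2=\sum_{i,k}\mu(i,k)\Delta_{ik}^2$. It follows that
$$\sum\mu(i,k)|\Delta_{ik}|\le C\|\Delta\|,\qquad \sum\mu(i,k,i',k')|\Delta_{ik}\Delta_{i'k'}|\le\sum\mu(i,k,i',k')\Delta_{ik}^2\le C\|\Delta\|^2.\tag{13}$$

Call $\Phi:\mathcal K\to\mathbb R$ *$B$-regular* if there is a continuous symmetric matrix field $\nabla\Phi$ such that
$$|\nabla\Phi(K)_{ik}|\le B\mu(i,k),\qquad \big|\Phi(K')-\Phi(K)-\mathrm{tr}\big(\nabla\Phi(K)(K'-K)\big)\big|\le B\|K'-K\|^2.$$

We differentiate along segments $K+t\Delta$ in $\mathcal K$ by Gaussian interpolation. For $h\sim\mathcal N(0,K+t\Delta)$ and a bounded $C^2$ function $P$ with bounded derivatives,
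$$\frac d{dt}\mathbb EP(h)=\frac12\sum_{i,k}\Delta_{ik}\,\mathbb E\,\partial_i\partial_kP(h).$$

### D.1 The Last Hidden Layer

Given $K_{L-1}=K$, the network satisfies Assumption 1 with $\theta_j=(a_j,h_j)$, where $h_j\sim\mathcal N(0,K)$ under the prior. Let $\Phi(K)$ be the logarithm of the prior mean of $e^{-\mathcal L}$. Let $F(K)$ and $v(K)$ be the conditional posterior mean and variance of $f=f_\theta(x)$.

**Lemma 6.** *The function $\Phi$ is $Cm\lambda^4$-regular. The functions $F$ and $v$ are Lipschitz for $\|\cdot\|$, with constants $C\lambda^2$ and $C\lambda^2/\sqrt m$, respectively.*

*Proof.* Let $\partial_{ji}$ denote differentiation in coordinate $i$ of $h_j$. A derivative of $\mathcal L$ of order between one and four vanishes unless all its input indices equal a single $i$. If it involves $d$ distinct neurons, its modulus is at most
$$CGm^{-d}\le C\lambda\,\mu(i)\,m^{1-d}.\tag{14}$$
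Put $\mathcal D=\frac12\sum_{j,i,k}\Delta_{ik}\partial_{ji}\partial_{jk}$. Then $\mathcal De^{-\mathcal L}=Se^{-\mathcal L}$, where
$$S=\sum_jS_j,\qquad S_j=\frac12\sum_{i,k}\Delta_{ik}\big(\partial_{ji}\mathcal L\,\partial_{jk}\mathcal L-\partial_{ji}\partial_{jk}\mathcal L\big).$$
Thus $\frac d{dt}\Phi=\mathbb ES$. This identifies $\nabla\Phi$, which is continuous, and (14) bounds its entries by $Cm\lambda^2\mu(i,k)$.

**Variance of $S$.** We have $|S_j|\le C\lambda^2\|\Delta\|$. The term $S_j$ depends on the other neurons only through $\ell_i'$ and $\ell_i''$ evaluated at $f_\theta(x_i)$. Replace these arguments by their posterior means. The resulting sum has the form $\sum_j\psi(\theta_j)$, so by Lemma 4 its standard deviation is at most $C\sqrt m\lambda^2\|\Delta\|$.

With $e_i=|f_\theta(x_i)-\mathbb Ef_\theta(x_i)|$, the replacement changes $S$ by at most $Cm\lambda^2\sum\mu(i,k)|\Delta_{ik}|(e_i+e_k)$. Since $\mathbb Ee_i^2\le C/m$, we conclude that
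$$\mathrm{Var}\,S\le Cm\lambda^4\|\Delta\|^2.\tag{15}$$

**Second derivative of $\Phi$.** Expand $e^{\mathcal L}\partial_{ji}\partial_{jk}\partial_{j'i'}\partial_{j'k'}e^{-\mathcal L}$ over partitions of the four derivatives. The partitions in which no block meets both the first pair and the second pair contribute exactly $S^2$ to $e^{\mathcal L}\mathcal D^2e^{-\mathcal L}$.

By (14), each other partition contributes at most $C\lambda^3\mu(i,k,i',k')$, with an extra factor $1/m$ when $j\ne j'$. Summing with (13) gives
$$\Big|\frac{d^2}{dt^2}\Phi\Big|\le\mathrm{Var}\,S+Cm\lambda^3\|\Delta\|^2\le Cm\lambda^4\|\Delta\|^2.$$
This proves regularity.

**Mean and variance.** For a fixed smooth function $\chi$,
$$\frac d{dt}\mathbb E\chi(f)=\mathrm{Cov}(\chi(f),S)+\mathbb E\Big[\mathcal D\chi(f)-\sum_{j,k}\Delta_{0k}\,\partial_{j0}\chi(f)\,\partial_{jk}\mathcal L\Big].$$
The last term has modulus at most $C\|\Delta\|\big(\lambda\,\mathbb E|\chi'(f)|+\mathbb E|\chi''(f)|/m\big)$.

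Taking $\chi(f)=f$ and using (15) gives $|\frac d{dt}F|\le C\lambda^2\|\Delta\|$. Next take $\chi(f)=(f-F_0)^2$, where $F_0$ is the value of $F$ at the current $t$. The left side is then $\frac d{dt}v$. The fourth moment bound in Lemma 4, with (15), gives $|\frac d{dt}v|\le C\lambda^2\|\Delta\|/\sqrt m$. ∎

### D.2 The Earlier Layers

**Lemma 7.** *For each $l<L$ there is a constant $A_l$ with the following property. If $\Phi$ is any $B$-regular function with $B\le M/A_l$, then under the prior reweighted by $e^{\Phi(K_l)}$,*
$$\mathbb P\big(\|K_l-\mathbb EK_l\|>t\big)\le A_l\,e^{-Mt^2/A_l}\qquad\text{for all }t\ge0.$$

*Proof.* It is enough to prove such a bound around some deterministic matrix, since the mean is then within $C/\sqrt M$ of that matrix. We use induction on $l$. The matrix $K_0$ is deterministic.

**Linear case.** Let $\Phi(K)=\mathrm{tr}(\Gamma K)$, with $|\Gamma_{ik}|\le B\mu(i,k)$ and $B\le M$. Put $P(h)=\sigma(h)^T\Gamma\sigma(h)/M_l$. Then $|P|\le C$, and
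$$|\partial_IP|,\ |\partial_Ie^P|\le C(B/M_l)\,\mu(I)\qquad\text{for }1\le|I|\le4.$$
Under the reweighted law, $K_{l-1}$ follows the prior reweighted by $e^{\Phi_1(K_{l-1})}$, where
$$\Phi_1(K)=M_l\log\mathbb E_{h\sim\mathcal N(0,K)}e^{P(h)}.$$
Gaussian interpolation, applied twice, and (13) show that $\Phi_1$ is $CB$-regular. So the induction hypothesis applies to $K_{l-1}$ when $B/M$ is small.

Given $K_{l-1}=K$, the preactivations of layer $l$ are i.i.d., with law $\mathcal N(0,K)$ reweighted by $e^P$. Let $T(K)$ be the mean of $\sigma(h)\sigma(h)^T$ under that law. These matrices are bounded in the Euclidean norm $\|\cdot\|$, so $\mathbb E\|K_l-T(K)\|^2\le C/M$. The bounded differences inequality then gives $\mathbb P(\|K_l-T(K)\|>t)\le Ce^{-cMt^2}$.

It remains to show that $T$ is $C$-Lipschitz. Both $\partial_i\partial_k\big(\sigma(h_{i'})\sigma(h_{k'})e^P\big)$ and $\partial_i\partial_ke^P$ are bounded by $C\mu(i,k,i',k')/\mu(i',k')$, because a derivative with index outside $\{i',k'\}$ must fall on $e^P$. These weights have bounded sum over $(i,k)$. By interpolation and Cauchy–Schwarz,
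$$\mu(i',k')\Big|\frac d{dt}T_{i'k'}\Big|^2\le C\sum_{i,k}\mu(i,k,i',k')\Delta_{ik}^2 .$$
Summing with (13) gives $\|\frac d{dt}T\|\le C\|\Delta\|$. Hence $K_l$ satisfies the required bound around $T(\mathbb EK_{l-1})$.

**General case.** For $K\in\mathcal K$, let $\mathbb P_K$ be the law from the linear case with $\Gamma=\nabla\Phi(K)$. The map $K\mapsto\mathbb E_KK_l$ is continuous from $\mathcal K$ to itself. By Brouwer's theorem, it has a fixed point $K^*$.

The law reweighted by $e^\Phi$ has density $e^R/\mathbb E_{K^*}e^R$ with respect to $\mathbb P_{K^*}$, where $|R|\le B\|K_l-K^*\|^2$. By the linear case, $\mathbb E_{K^*}e^{2|R|}\le C$ once $B/M$ is small enough. Cauchy–Schwarz gives $\mathbb P(E)\le C\,\mathbb P_{K^*}(E)^{1/2}$ for every event $E$. This transfers the bound around $K^*$. ∎

### D.3 Completion of the Proof

The posterior law of $K=K_{L-1}$ is the prior reweighted by $e^{\Phi(K)}$, with $\Phi$ as in Lemma 6. For $M\ge C_L\lambda^4m$, Lemma 7 gives $\mathbb E\|K-\mathbb EK\|^2\le C/M$. By Lemma 6,
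$$\mathrm{Var}\,F(K)\le\frac{C\lambda^4}M,\qquad \mathbb E|v(K)-\mathbb Ev(K)|\le\frac{C\lambda^2}{\sqrt{mM}}.\tag{16}$$
The first of these is the first claim of the theorem.

Theorem 1(a), applied conditionally on $K$, gives $\mathbb E|\hat v-v(K)|\le C\delta/m$, because $v(K)\le C/m$ and $\delta\ge m^{-1/2}$. Also $v_B=\mathbb Ev(K)+\mathrm{Var}\,F(K)$ and $\lambda^4/M\le\lambda^2/\sqrt{mM}$. The second claim follows.

Finally, in the stated limit $\lambda$ and $m\varepsilon^2$ are bounded, and $\delta\to0$. By (12) and the second claim, $mv_B$ is bounded away from zero. Hence, in probability,
$$\hat v/v_B\to1,\qquad v(K)/v_B\to1,\qquad \big(F(K)-\mathbb Ef\big)/\sqrt{v_B}\to0 .$$
Corollary 1 applies along every sequence of matrices $K$ with $v(K)\ge v_B/2$. So the conditional law of $(f-F(K))/\sqrt{v(K)}$ converges to $\mathcal N(0,1)$ uniformly over such $K$. Slutsky's lemma completes the proof. ∎

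## Appendix E. Comparisons and Counterexamples

### E.1 Proof of Proposition 1

For a kernel $k$, the variance (1) equals
$$\min_b\big\{k(x,x)-2b\cdot k(X,x)+b^T\big(k(X,X)+H_\theta^{-1}\big)b\big\},$$
so it is monotone in the positive semidefinite order. Starting from $\hat k$, each of three operations increases the kernel: removing the centering, replacing $a_j^2$ by $1$, and adding further gradient features. This proves the ordering.

In the example, the likelihood does not involve the coordinates $w_j\cdot e$. They remain i.i.d. standard Gaussian under the posterior, independently of the $a_j$. At $x=te$, this gives $v_B=(1-e^{-2t^2})/(2m)$.

The gradient features of these coordinates vanish on the training set, so
$$\frac{t^2}{m^2}\sum_j\cos^2(t\,w_j\cdot e)\le v_{\rm NTK}\le\frac{1+t^2}m .$$
The left side has mean at least $t^2/(2m)$, which gives the lower bound on the ratio. At $t=1$, the ratio is at most $4/(1-e^{-2})<5$. ∎

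### E.2 Proof of Theorem 3

Let $x_0,\dots,x_n$ be the standard basis of $\mathbb R^{n+1}$. Take $a_j=1$, $\sigma(t)=\sin(\pi t/2)$ and $w_j\in\{\pm1\}^{n+1}$, so that the outputs of a neuron are its weights. Choose orthogonal vectors $h_1,\dots,h_m\in\{\pm1\}^n$ from a Hadamard matrix, and use the labels $y=\frac1m\sum_kh_k$.

Each neuron has a uniformly random type $k\in\{1,\dots,m\}$, and its outputs on the training set are $h_k$. The priors differ in its output at $x_0$:

- under $p_0$, it is an independent uniform sign;
- under $p_\beta$, for $\beta\in\{\pm1\}^m$, it is $\beta_k$.

Let $N_k$ count the neurons of type $k$. Then
$$\mathcal L=\frac\gamma2\sum_k(N_k-1)^2=\frac\gamma2\Big(\sum_kN_k^2-m\Big).$$
The types have the same posterior law under all these priors. Under $p_0$, we have $v_B=1/m$.

**(a)** Use $p_0$. Removing the centering can only increase $\hat v$. The matrix $\Xi^T\Xi$ then has entry $\gamma$ for two neurons of the same type, and $0$ otherwise. Averaging over the test signs and applying Cauchy–Schwarz gives
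$$m^2\,\mathbb E\hat v\le m-\mathbb E\sum_k\frac{\gamma N_k}{1+\gamma N_k}\le m-\mathbb E\,\frac{\gamma m^2}{m+\gamma\sum_kN_k^2}.$$
The prior mean of $\sum_kN_k^2$ is $2m-1$. The posterior mean is no larger, since the likelihood is a decreasing function of this sum. Jensen's inequality gives the claim.

**(b)** Let $E$ be the event that every $N_k$ equals $1$. This is the most likely count vector under the prior. Hence, under the posterior,
$$\mathbb P(E^c)\le\Big(\sum_{d\in\mathbb Z}e^{-\gamma d^2/2}\Big)^m-1\le(1+3m^{-4})^m-1\le4m^{-3}.$$
Under $p_\beta$, the prediction is constant on $E$, so $v_B\le16m^{-3}$.

On $E$, the array of neuron outputs has the same law under $p_0$ as under $p_\beta$ with $\beta$ uniformly random. These two laws are therefore within $4m^{-3}$ in total variation. So for any estimator $T$ there is a $\beta$ with
$$\mathbb P_{p_0}(T<4m^{-2})+\mathbb P_{p_\beta}(T\ge4m^{-2})\ge1-4m^{-3}.$$
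In the first event $T<4v_B/m$, and in the second $T\ge mv_B/4$.

**(c)** Take $\sigma=\cos$, $a_j=1$ and $|x|=1$. As $\tau\to\infty$, the posterior tends to the prior and $\hat v$ tends to $\hat k(x,x)$. Under the prior, $\mathbb E[f_\theta(x)\mid W_1]=e^{-J/2}$, where $J\in[0,1]$ is the average of $M$ independent copies of $\cos^2Z$ with $Z\sim\mathcal N(0,1)$. The variance of $e^{-J/2}$ lies between $c/M$ and $1/M$. Also,
$$\mathbb E\hat k(x,x)\le\mathbb E\,\mathrm{Var}\big(f_\theta(x)\mid W_1\big)\le1/m .$$
The law of total variance gives both bounds. ∎
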